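# When does risk aversion close a commodity forward market? A three-quarters law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the McKean–Vlasov game of Aïd, Bonesini, Callegaro and Campi, in which a producer and a consumer control the drifts and volatilities driving a commodity price and are linked by a forward contract. We ask for which large risk aversions $\eta_1\ge\eta_2$ a contract of non-vanishing size is acceptable to both. Strategies are open-loop, and the deterministic gain from the contract is assumed strictly concave in the volume and increasing at zero. If the maximal gain is below the net cost of removing all volatility, no such contract survives. If it is above, such contracts exist exactly on and above a critical curve $\eta_2^*\sim C\eta_1^{3/4}$, with $C$ explicit, and the largest acceptable volume jumps across this curve. When the players differ only in risk aversion and volatility parameters, there are then exactly one, two or three agreements below, on and above the curve. When they differ only in risk aversion, the risk premium always has the sign of $\eta_1-\eta_2$. Unequal volatility costs can reverse this sign.

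**MSC2020 subject classification**: 49N10, 91A15, 91G30.

## 1 Introduction

In this paper, we study whether two firms with market power keep trading forward when they become very risk-averse. We work in the model of Aïd, Bonesini, Callegaro and Campi [1], which builds on [2]. A producer sells $\lambda$ units of a commodity forward to a consumer. Both influence the spot price, both are penalised for the variance of the forward position, and each can pay to reduce the volatility of their own activity. An *agreement* is a non-zero volume at which their indifference prices coincide.

In [1], a Nash equilibrium is constructed under two conditions on a Riccati system, and agreements are then computed numerically. With cheap volatility control, the computed volume is small when one player is very risk-averse and large when both are. The authors suggest that in the second case the players stabilise the price. Their experiment leads to a question which, as far as we know, has not been asked: *how unequal can two large risk aversions be before the market closes?* One might expect the answer to depend on their ratio. Instead it depends on $\eta_1^{3}/\eta_2^{4}$.

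The closest general theory we know is that of Anthropelos and Žitković [4], for exponential-utility agents who cannot influence the claim. There the mutually agreeable claims form a convex set (Proposition 3.6 of the arXiv version), so the acceptable volumes of a contract form an interval containing zero. We show that this fails here. The strategic use of forwards is studied in [3], the resulting moral hazard in [9], and the gains from pairwise forward trading in [11]. Free riding on a privately supplied public good, which here is price stability, is classical [5, 6]. We know of no counterpart of the threshold below in this literature.

**Mathematical results.** Theorem 3.1 treats large risk aversions when the deterministic gain $g_1\lambda-g_2\lambda^2$ has $g_1,g_2>0$. Its core is the following limit. If the index $\chi=\beta\eta_1^{3/2}/\eta_2^2$ stays bounded, the joint surplus at a volume $\lambda>0$ approaches
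$$g_1\lambda-g_2\lambda^2-L-\chi/\lambda$$
together with its derivatives, where $\beta$ and $L$ are explicit constants. If $g_1^2>4g_2L$, this gives the critical curve, the jump, and the limiting volumes and prices. Theorem 3.2 counts all agreements and studies the risk premium under symmetry assumptions that cover the experiments of [1].

**Economic insights.** In the setting of Theorem 3.1, a market that survives has a minimum lot size: tiny and large contracts are acceptable, but intermediate ones are not. Near the critical curve, making the less risk-averse player *more* risk-averse increases the largest volume. Far above the curve, the limiting price of a large agreement does not depend on the risk aversions at all.

**Organization of the paper.** Section 2 recalls the model and Section 3 states the results. They are proved in Sections 4 and 5. Section 6 evaluates them for the parameters of [1]. Two auxiliary proofs are in the appendices.

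**Notations.** We write $\bar X=\mathbb E[X]$ and $j=3-i$. The maximum norm is $|\cdot|$, and $\mathbf 1_1,\mathbf 1_2$ is the canonical basis of $\mathbb R^2$. The letters $c,K$ denote positive constants that may change from line to line, and $y\asymp y'$ means $cy'\le y\le Ky'$.

## 2 The model

### 2.1 Market model

Player 1 is the producer and player 2 the consumer. Let $W^1,W^2$ be independent Brownian motions on $[0,T]$. Player $i$ chooses square-integrable processes $(u^i,z^i)$, adapted to their augmented filtration, and
$$dx^i_t=u^i_t\,dt+z^i_t\,dW^i_t,\qquad x_0^i>0,\qquad S_t=s_0-x^1_t+x^2_t .$$
Given a contract on $\lambda$ units with total price $F$, player $i$ maximises
$$J_i=\mathbb E\int_0^T\Big[\alpha_ix^i(m_i-x^i+x^j)-\frac{k_i}2(u^i)^2-\frac{\ell_i}2(z^i-\sigma_i)^2\Big]dt+(-1)^i(\lambda\bar S_T-F)-\eta_i\int_0^T\mathbb V[\lambda S_t]\,dt .$$
The constants $s_0,\alpha_i,k_i,\ell_i,\sigma_i,\eta_i$ are strictly positive, $m_1=s_0$ and $m_2\in\mathbb R$.

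This is the game of [1] with quantities measured in price units. In the notation of that paper, with $r_1=\rho_p$ and $r_2=\gamma\rho_c$,
$$x^1=r_1q,\quad x^2=r_2c,\quad \alpha_1=\frac1{r_1},\quad\alpha_2=\frac{\gamma-p_1}{r_2},\quad m_2=\frac{p_0-\gamma\delta}{\gamma-p_1}-s_0,$$
and $(k_1,\ell_1,\sigma_1)=(k_p/r_1^2,\ \ell_p/r_1^2,\ r_1\sigma_p)$, and likewise for the consumer.

Put $e=(e_1,e_2)=\lambda^2\eta$ and
$$a_i=\frac{\alpha_i}{k_i},\qquad b_i=\frac{\alpha_i+2e_i}{k_i},\qquad A=\begin{pmatrix}a_1+b_1&-b_1\\-b_2&a_2+b_2\end{pmatrix}.$$
The matrix $\operatorname{diag}(1/b_1,1/b_2)A$ is symmetric positive definite. Hence $A$ is self-adjoint and positive for a diagonal inner product. For $s>0$ let
$$f_s(\mu)=\sqrt\mu\tanh(s\sqrt\mu)=\frac2s\sum_{l\ge0}\frac{\mu}{\mu+t_l},\qquad t_l=\frac{(l+\frac12)^2\pi^2}{s^2}.\tag{2.1}$$
Then $P(s):=f_s(A)$ has positive diagonal entries. We set $P(0)=0$.

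Our limits require the equilibrium for all parameter values. The following preliminary fact is obtained by standard arguments in Appendix A. By uniqueness, it gives the equilibrium of [1] whenever the conditions of that paper hold.

**Proposition 2.1.** *There is a unique open-loop Nash equilibrium. Its mean is the unique solution of*
$$(\bar x^i)''=a_i(2\bar x^i-\bar x^j-m_i),\qquad \bar x^i_0=x^i_0,\qquad k_i(\bar x^i)'(T)=\lambda.\tag{2.2}$$
*With $X=x-\bar x$ and $U=u-\bar u$, we have $U_t=-P(T-t)X_t$ and $z^i_t=z_i(T-t)$, where*
$$z_i(s)=\frac{\ell_i\sigma_i}{\ell_i+k_iP_{ii}(s)}.\tag{2.3}$$

### 2.2 Equilibrium forward agreement

Separating means from fluctuations gives
$$J_i=\int_0^T\Big[\alpha_i\bar x^i(m_i-\bar x^i+\bar x^j)-\frac{k_i}2(\bar u^i)^2\Big]dt+(-1)^i(\lambda\bar S_T-F)-\mathcal C_i,\tag{2.4}$$
$$\mathcal C_i=\mathbb E\int_0^T\Big[\alpha_iX^i(X^i-X^j)+e_i(X^1-X^2)^2+\frac{k_i}2(U^i)^2+\frac{\ell_i}2(z^i-\sigma_i)^2\Big]dt .$$

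Let $\Pi_i(\lambda)$ be the equilibrium value of the integral in (2.4), minus its value at $\lambda=0$. By (2.2), $\bar x=\bar x^{(0)}+\lambda\psi$ with $\psi$ independent of $\lambda$. Hence the *deterministic gain* is
$$\Pi_1+\Pi_2=g_1\lambda-g_2\lambda^2,\qquad g_2=\int_0^T\Big[(\psi_1-\psi_2)(\alpha_1\psi_1-\alpha_2\psi_2)+\sum_i\frac{k_i}2\psi_i'^2\Big]dt.\tag{2.5}$$
It does not depend on $\eta_i,\ell_i,\sigma_i$.

Let $C_i(e)$ be the equilibrium value of $\mathcal C_i$, and set
$$R_i(e)=C_i(e)-C_i(0),\qquad L_i=\tfrac T2\ell_i\sigma_i^2-C_i(0),\qquad R=R_1+R_2,\qquad L=L_1+L_2 .$$
Thus $L$ is the net cost of removing all volatility. Each $L_i$ is positive, because $U^i=z^i=0$ costs exactly $\frac T2\ell_i\sigma_i^2$ and differs from the unique best response.

The indifference price $F_i^\lambda$ gives player $i$ the same equilibrium payoff as having no contract. By (2.4),
$$F_1^\lambda=\lambda\bar S_T-\Pi_1(\lambda)+R_1(e),\qquad F_2^\lambda=\lambda\bar S_T+\Pi_2(\lambda)-R_2(e).\tag{2.6}$$
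The joint surplus is therefore
$$G(\lambda):=F_2^\lambda-F_1^\lambda=g_1\lambda-g_2\lambda^2-R(\lambda^2\eta).$$

**Definition 2.2.** A volume $\lambda\neq0$ is *acceptable* if $G(\lambda)\ge0$, and is an *agreement* if $G(\lambda)=0$. The *risk premium* of an agreement is $F_1^\lambda/\lambda-\bar S_T$.

## 3 Forward agreements under large risk aversion

### 3.1 Main results

We state the asymptotic results for $\eta_2\le\eta_1$. In the opposite case, exchange the indices and change the sign of the premium. Define
$$\chi(\eta)=\beta\,\frac{\eta_1^{3/2}}{\eta_2^2},\qquad \beta=\frac{T\ell_2^2\sigma_2^2}{\sqrt{8k_1}} .$$
When $g_1,g_2>0$ and $g_1^2>4g_2L$, define also
$$\lambda_*=\frac{g_1+\sqrt{g_1^2-3g_2L}}{3g_2},\qquad \chi_*=\max_{\lambda>0}\lambda(g_1\lambda-g_2\lambda^2-L)=\lambda_*^2(2g_2\lambda_*-g_1)>0 .$$

**Theorem 3.1.** *Assume that*

**(A)** $\ g_1>0$ *and* $g_2>0$.

*There are constants $K_0,\bar\eta$ such that the following holds for $\eta_1\ge\bar\eta$ and $0<\eta_2\le\eta_1$.*

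1. *Every acceptable volume is either* small, *meaning $|\lambda|\le K_0\eta_1^{-1/2}$, or* large, *meaning $L/(2g_1)<\lambda<g_1/g_2$.*

2. *If $g_1^2<4g_2L$, no large volume is acceptable.*

3. *If $g_1^2>4g_2L$, there is a number $\eta_2^*(\eta_1)\in(0,\eta_1)$ with the following properties. No large volume is acceptable if $\eta_2<\eta_2^*$. If $\eta_2\ge\eta_2^*$, the large acceptable volumes form an interval $[\lambda_-,\lambda_+]$, whose endpoints are the only large agreements. This interval is a point exactly when $\eta_2=\eta_2^*$. Moreover,*
$$\eta_2^*(\eta_1)\sim\sqrt{\beta/\chi_*}\;\eta_1^{3/4}\qquad(\eta_1\to\infty).$$

4. *In case 3, let $\eta_1\to\infty$ with $\eta_2\ge\eta_2^*(\eta_1)$ and $\chi(\eta)\to\chi\in[0,\chi_*]$. Then $\lambda_\pm$ converge to the two positive roots, counted with multiplicity, of*
$$g_2\lambda^3-g_1\lambda^2+L\lambda+\chi=0 .$$
*At a root $\lambda$, the limiting risk premium is $(L_1+\chi/\lambda-\Pi_1(\lambda))/\lambda$. If $\chi>0$ and $\eta_2>\eta_2^*$, then eventually $\partial_{\eta_2}\lambda_+>0>\partial_{\eta_1}\lambda_+$.*

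In particular, when $\eta_2$ falls below $\eta_2^*$, the largest acceptable volume jumps from $\lambda_*+o(1)$ to $O(\eta_1^{-1/2})$.

We call the market *balanced* if $\alpha_1=\alpha_2=\alpha$, $k_1=k_2=k$, $m_1=m_2$ and $x_0^1=x_0^2$. We then write $a=\alpha/k$ and $P_0(s)=\frac12\big(f_s(a)+f_s(3a)\big)$.

**Theorem 3.2.** *In a balanced market, (A) holds and every acceptable volume is positive. Moreover:*

1. *For $\eta_1$ large enough and $\eta_2\le\eta_1$, there is exactly one small agreement $\lambda_0$. As $\eta_1\to\infty$, $\lambda_0\sim g_1/(\eta\cdot\nabla R(0))$, and both entries of $\nabla R(0)$ are positive. The total number of agreements is thus one if $g_1^2<4g_2L$. If $g_1^2>4g_2L$, it is one, two or three according as $\eta_2$ is below, equal to or above $\eta_2^*$.*

2. *If $\eta_1=\eta_2$, whatever their common value, every $\lambda$ with $g_1\lambda-g_2\lambda^2\ge L$ is acceptable.*

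3. *If $\ell_1=\ell_2$ and $\sigma_1=\sigma_2$, then for all $\eta_1,\eta_2>0$ the risk premium of every agreement has the sign of $\eta_1-\eta_2$.*

4. *The limiting premium in Theorem 3.1(4) equals $(L_1-L_2+\chi/\lambda)/(2\lambda)$, where*
$$L_1-L_2=\frac12\int_0^T\Big[\frac{\ell_1^2\sigma_1^2}{\ell_1+kP_0(s)}-\frac{\ell_2^2\sigma_2^2}{\ell_2+kP_0(s)}\Big]ds .\tag{3.1}$$

### 3.2 Comments

1. *Free riding.* For $t>0$, inverting $A+t$ gives
$$[A(A+t)^{-1}]_{ii}=\frac{y}{y+t},\qquad y=a_i+b_i\frac{a_j+t}{a_j+b_j+t}.$$
By (2.1) and (2.3), for $\lambda\ne0$ and $s>0$, the volatility $z_i(s)$ is strictly decreasing in $\eta_i$ and strictly increasing in $\eta_j$. Section 3.2 of [1] examines this dependence numerically and in a degenerate case.

2. *Origin of the exponent.* Informally, a very risk-averse producer absorbs each shock at a rate of order $\eta_1^{1/2}$, at a cost of order $\eta_1^{1/2}$ per unit of variance. A shock then costs the consumer only about $\eta_2/\eta_1^{1/2}$. When this is large, the consumer picks a volatility of order $\eta_1^{1/2}/\eta_2$. The producer's bill is thus of order $\eta_1^{1/2}\cdot\eta_1/\eta_2^2$.

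3. *Stabilisation is not enough.* Suppose $\eta_1^{1/2}\ll\eta_2\ll\eta_1^{3/4}$. By Lemma 4.1, both volatilities tend to zero for each fixed $\lambda\neq0$ and $t<T$. Under (A), the large contracts nevertheless disappear.

4. *Sign of the premium.* Theorem 3.2(3) proves the sign rule found numerically in [1]. To see that it needs the symmetry, take a balanced market with $\sigma_1=\sigma_2$ and $\ell_1<\ell_2$. There $C_1+C_2\ge0$, so $L\le\frac T2\sum_i\ell_i\sigma_i^2$, and $g_1^2>4g_2L$ for small $\ell_2$. Along $\eta_2=\eta_1^{7/8}$ we have $\chi\to0$, and (3.1) is negative. Both large agreements eventually have a negative premium, although $\eta_1/\eta_2\to\infty$.

5. *The assumptions.* By (2.5), $g_2>0$ if $\alpha_1=\alpha_2$. It also holds for small $T$, since $\int\psi_i^2\le T^2\int\psi_i'^2$. If $g_1<0$, the statements on volumes hold with $\lambda$ replaced by $-\lambda$. If $g_2<0$, the market never closes: Proposition 4.3 gives $R(\lambda^2\eta)\to L$ as $|\lambda|\to\infty$, so all sufficiently big contracts are acceptable. We do not treat the borderline cases $g_1g_2=0$ and $g_1^2=4g_2L$, nor closed-loop equilibria.

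## 4 Proof of Theorem 3.1

### 4.1 The solution approach

After writing $C_i$ in terms of responses to single shocks, we proceed in four steps:

1) we split each response into a fast and a slow mode;
2) we bound $R$ from below;
3) we find the limit of $C_i$, allowing complex parameters so as to control derivatives;
4) we locate the zeros of $G$.

The first three steps do not use (A).

### 4.2 Preliminary reformulation of the problem

For $0\le r\le s$, put $E_\mu(r)=\cosh((s-r)\sqrt\mu)/\cosh(s\sqrt\mu)$. The function $\xi(r)=E_A(r)\mathbf 1_n$ solves $\xi'=-P(s-r)\xi$ with $\xi(0)=\mathbf 1_n$. It is therefore the response of $X$ to a unit shock in coordinate $n$ at time $T-s$. Its cost to player $i$ is
$$w_{in}(s)=\int_0^s\Big[\alpha_i\xi_i(\xi_i-\xi_j)+e_i(\xi_1-\xi_2)^2+\frac{k_i}2\xi_i'^2\Big]dr.\tag{4.1}$$
Variation of constants and Itô's isometry give
$$C_i(e)=\int_0^T\Big[\sum_{n=1}^2w_{in}(s)z_n(s)^2+\frac{\ell_i}2(z_i(s)-\sigma_i)^2\Big]ds.\tag{4.2}$$
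For complex $e$, we take these formulas as definitions.

### 4.3 First step: fast and slow modes

Let $\Sigma$ be the closed sector $|\arg\zeta|\le\pi/8$, including $0$. Let $e\in\Sigma^2$ with $|e|$ large, and set $B=b_1+b_2$ and $\theta_i=b_i/B$. Then $|B|\asymp|e|$, $\theta_i=O(1)$ and $|\arg\theta_i|\le\pi/4$.

We have $\operatorname{tr}A=B+a_1+a_2$. The determinant $a_1a_2+a_1b_2+a_2b_1$ lies in $\Sigma$ and has modulus $\asymp|B|$. Hence the eigenvalues of $A$ satisfy
$$\mu_+=B+O(1),\quad|\arg\mu_+|\le\pi/6,\qquad|\mu_-|\asymp1,\quad|\arg\mu_-|\le\pi/3 .$$
In particular, $P$ and $w_{in}$ are holomorphic in $e$. Put $\omega=\sqrt{\mu_+}$ and $d_i=\theta_i\omega$.

**Lemma 4.1.** *Uniformly in $s\in[0,T]$ and in large $e\in\Sigma^2$,*
$$P_{nn}(s)=d_n\tanh(\omega s)+O(s),\tag{4.3}$$
$$w_{in}(s)=\frac{k_id_i}4\Big[(1+\theta_i)\tanh(\omega s)+(1-\theta_i)\,\omega s\operatorname{sech}^2(\omega s)\Big]+O(1).\tag{4.4}$$
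*In particular, $|w_{in}|\le K|\omega|$.*

*Proof.* The spectral projection for $\mu_+$ is
$$Q=\frac{A-\mu_-}{\mu_+-\mu_-}=\begin{pmatrix}\theta_1&-\theta_1\\-\theta_2&\theta_2\end{pmatrix}+O(|\omega|^{-2}).$$
On the sector $|\arg y|\le\pi/12$ we have $|\tanh y|\asymp\min(1,|y|)$ and $|\cosh y|\asymp\exp(\operatorname{Re}y)$. Thus $f_s(\mu_+)=O(|\omega|^2s)$, while $f_s(\mu_-)=O(s)$. Now $P=f_s(\mu_+)Q+f_s(\mu_-)(\mathrm{Id}-Q)$ gives (4.3).

Write $E=E_{\mu_+}$, so that $\xi=E\,Q\mathbf 1_n+E_{\mu_-}(\mathrm{Id}-Q)\mathbf 1_n$. The functions $E_{\mu_-}$ and $E_{\mu_-}'$ are bounded, and
$$|E(r)|+|E'(r)/\omega|\le K\exp(-|\omega|r/2).$$
Since $\theta_1+\theta_2=1$, it follows that
$$\xi=O(1),\qquad\xi_1-\xi_2=\pm E+O(|\omega|^{-2}),\qquad\xi_i'=\pm\theta_iE'+O(1).$$
Also $e_i=\frac{k_i}2\theta_i\omega^2+O(1)$ and $\int_0^s|E'|=O(1)$. Therefore
$$w_{in}=\frac{k_i}2\Big[\theta_i\,\omega^2\!\int_0^sE^2+\theta_i^2\int_0^sE'^2\Big]+O(1).$$
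The quantities $\omega^2\int_0^sE^2$ and $\int_0^sE'^2$ equal $\frac\omega2[\tanh(\omega s)\pm\omega s\operatorname{sech}^2(\omega s)]$, respectively. This gives (4.4). ∎

### 4.4 Second step: lower bounds

**Lemma 4.2.** *For $e\in(0,\infty)^2$, we have $\liminf_{|e|\to\infty}R(e)\ge L$. For large $|e|$,*
$$R(e)\ge c\min\big\{|e|^{1/2},\ |e|^{3/2}/e_2^2\big\}-K.\tag{4.5}$$

*Proof.* Here $\theta_i\in(0,1)$ and $d_1+d_2=\omega$. By (4.4), $w_{1n}+w_{2n}\ge-K$ for all $s$, and $w_{1n}+w_{2n}\ge c\omega$ for $s\ge1/\omega$. Since $0<z_n\le\sigma_n$,
$$C_1+C_2\ge\sum_n\int_{1/\omega}^T\Big[c\omega z_n^2+\frac{\ell_n}2(z_n-\sigma_n)^2\Big]ds-\frac K\omega .$$
The minimum of the bracket over $z_n\in\mathbb R$ tends to $\ell_n\sigma_n^2/2$, which proves the first claim. By (4.3), $z_2\ge c/(1+e_2/\omega)$. As $\omega\asymp|e|^{1/2}$, the term $c\omega z_2^2$ gives (4.5). ∎

### 4.5 Third step: the limiting costs

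**Proposition 4.3.** *Let $\eta_1\to\infty$ with $\eta_2\le\eta_1$ and $\chi(\eta)$ bounded. Then, locally uniformly in $\zeta\in(0,\infty)^2$ and together with all derivatives in $\zeta$,*
$$C_1(\zeta_1\eta_1,\zeta_2\eta_2)=\tfrac T2\ell_1\sigma_1^2+\chi(\eta)\,\zeta_1^{3/2}\zeta_2^{-2}+o(1),\qquad C_2(\zeta_1\eta_1,\zeta_2\eta_2)=\tfrac T2\ell_2\sigma_2^2+o(1).$$

*Proof.* Let $e_i=\zeta_i\eta_i$, with $\zeta$ in a compact subset of the interior of $\Sigma^2$. Since $\eta_2\ge c\eta_1^{3/4}$,
$$|\omega|\asymp\eta_1^{1/2},\qquad|d_n|\asymp\eta_n\eta_1^{-1/2}\to\infty,\qquad|\omega|/|d_n|^2\le K.$$

*Uniform bounds.* By (4.3), $P_{nn}=\theta_nf_s(\mu_+)\big(1+O(1/|d_n|)\big)$ uniformly in $s$. The series (2.1) shows that $|\arg f_s(\mu_+)|\le\pi/6$. Thus $|\arg(\theta_nf_s(\mu_+))|\le5\pi/12$, and eventually $\operatorname{Re}P_{nn}\ge0$. Consequently $z_n$ and $C_i$ are holomorphic in $\zeta$, and
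$$|z_n(s)|\le\frac K{1+|d_n|\min(1,|\omega|s)} .$$
Hence $|w_{in}z_n^2|\le K$ for $s\ge1/|\omega|$. The remaining times are negligible, because
$$\int_0^{1/|\omega|}|w_{in}z_n^2|\,ds\le K\int_0^1\frac{dy}{(1+|d_n|y)^2}\le\frac K{|d_n|}\to0 .$$
In particular, the $C_i$ are uniformly bounded.

*Pointwise limits.* Fix $s>0$. By Lemma 4.1, $z_n(s)\sim\ell_n\sigma_n/(k_nd_n)\to0$ and
$$w_{in}(s)z_n(s)^2=\frac{k_i\ell_n^2\sigma_n^2}{4k_n^2}\,\frac{(1+\theta_i)d_i}{d_n^2}+o(1).$$
Unless $(i,n)=(1,2)$, we have $|d_i|\le K|d_n|$, and this tends to zero.

For $(i,n)=(1,2)$, we use
$$(1+\theta_1)d_1=2\omega+O(|d_2|),\qquad\frac\omega{d_2^2}\sim\frac{B^{3/2}}{b_2^2},\qquad B^{3/2}=b_1^{3/2}+O(|b_2\omega|).$$
Both $O$-terms contribute $O(1/|d_2|)$. Since $b_i\sim2\zeta_i\eta_i/k_i$,
$$w_{12}(s)z_2(s)^2=\frac{k_1\ell_2^2\sigma_2^2}{2k_2^2}\,\frac{b_1^{3/2}}{b_2^2}+o(1)=\frac{\chi(\eta)}T\,\zeta_1^{3/2}\zeta_2^{-2}+o(1).$$

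Dominated convergence in (4.2) proves both expansions for each $\zeta$. The remainders are holomorphic and locally uniformly bounded. By Montel's theorem and Cauchy's estimates, they tend to zero locally uniformly with all their derivatives. ∎

### 4.6 Fourth step: the critical curve

*Parts 1 and 2.* By Lemma 4.2, choose $K_0$ such that $R(e)\ge L/2$ for $|e|\ge K_0^2$. An acceptable volume that is not small satisfies $g_1\lambda-g_2\lambda^2\ge L/2$, so it is large. Uniformly over large volumes, the same lemma gives $G\le g_1^2/(4g_2)-L+o(1)$. This proves part 2.

*Part 3.* Let $\mathcal I=[L/(2g_1),\,g_1/g_2]$. For large $\eta_1$, part 1 shows that $G<0$ at both endpoints of $\mathcal I$. By (4.5), there is $\bar\chi>2\chi_*$ such that $G<0$ on $\mathcal I$ whenever $\chi(\eta)\ge\bar\chi$ and $\eta_1$ is large.

For $\chi(\eta)\le\bar\chi$, apply Proposition 4.3 at $\zeta=(\lambda^2,\lambda^2)$. It holds along every sequence, hence uniformly in this range of $\eta_2$. With
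$$H_\chi(\lambda)=g_1\lambda-g_2\lambda^2-L-\chi/\lambda,$$
we get $G-H_{\chi(\eta)}\to0$ in $C^2(\mathcal I)$. On functions of $e$, the operators $\eta_i\partial_{\eta_i}$ and $\zeta_i\partial_{\zeta_i}$ agree. So, uniformly on $\mathcal I$,
$$\eta_2\partial_{\eta_2}G=\frac{2\chi(\eta)}\lambda+o(1),\qquad\eta_1\partial_{\eta_1}G=-\frac{3\chi(\eta)}{2\lambda}+o(1).\tag{4.6}$$

Since $H_\chi''\le-2g_2$, the function $G$ is eventually strictly concave on $\mathcal I$. The set of large acceptable volumes is therefore empty, a point or a proper interval according as $\max_{\mathcal I}G$ is negative, zero or positive. On that set, $G$ vanishes exactly at the endpoints.

The set $\{\lambda>0:H_0(\lambda)\ge0\}$ lies in the interior of $\mathcal I$. Hence $\max_{\mathcal I}H_\chi$, which is continuous and strictly decreasing in $\chi$, vanishes at $\chi_*$. Fix $\epsilon\in(0,\chi_*/2]$. For large $\eta_1$:

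- $\max_{\mathcal I}G>0$ if $\chi(\eta)\le\chi_*-\epsilon$;
- $\max_{\mathcal I}G<0$ if $\chi(\eta)\ge\chi_*+\epsilon$;
- in between, $\max_{\mathcal I}G$ is continuous and strictly increasing in $\eta_2$, by (4.6).

As $\eta_2$ runs through $(0,\eta_1]$, the index $\chi(\eta)$ decreases from $\infty$ to $\beta\eta_1^{-1/2}$. So $\max_{\mathcal I}G$ has exactly one zero $\eta_2^*$, at which it changes sign, and $|\chi(\eta_1,\eta_2^*)-\chi_*|<\epsilon$. Since $\epsilon$ is arbitrary, part 3 follows.

*Part 4.* The function $H_\chi$ is strictly concave. It has two simple positive zeros if $\chi<\chi_*$, and the double zero $\lambda_*$ if $\chi=\chi_*$. Uniform convergence of $G$ gives the limits of $\lambda_\pm$. The premium follows from (2.6), because $R_1\to L_1+\chi/\lambda$ uniformly on $\mathcal I$. Finally, $G'(\lambda_+)<0$ when $\eta_2>\eta_2^*$. The implicit function theorem and (4.6) give the signs of the derivatives of $\lambda_+$. ∎

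## 5 Proof of Theorem 3.2

### 5.1 Explicit formulas

In a balanced market, (2.2) gives $\bar x^1=\bar x^2$, so $\bar S=s_0$ and $\Pi_1=\Pi_2$. Dropping the player index,
$$\bar x^{(0)}_t=m+(x_0-m)\frac{\cosh(\sqrt a(T-t))}{\cosh(\sqrt aT)}>0,\qquad\psi(t)=\frac{\sinh(\sqrt a\,t)}{k\sqrt a\cosh(\sqrt aT)} .$$
An integration by parts yields
$$g_1=2\alpha\int_0^T\bar x^{(0)}\psi\,dt>0,\qquad g_2=k\int_0^T\psi'^2\,dt>0,\tag{5.1}$$
which is (A). Averaging the two prices in (2.6) shows that the premium of an agreement is
$$(R_1-R_2)/(2\lambda).\tag{5.2}$$

Fix $s>0$. Write $f=f_s$, and let $f[\nu,\nu']$ be its divided difference. By (2.1), $f$ is increasing and concave. For any $C^1$ function $y$,
$$\int_0^s(E_\nu'y'+\nu E_\nu y)\,dr=f(\nu)y(0),\qquad\text{hence}\qquad\int_0^sE_\nu E_{\nu'}\,dr=f[\nu,\nu'].\tag{5.3}$$

Consider a shock in coordinate $n$, and let $n'=3-n$. Put $\mu=a+b_1+b_2$ and $\Delta_n=b_n-b_{n'}$, so that $|\Delta_n|\le\mu-3a$. The equation $\xi''=A\xi$, with $\xi'(s)=0$, gives
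$$\xi_n-\xi_{n'}=E_\mu,\qquad M:=\xi_1+\xi_2=E_a+\Delta_nN,\qquad N=\frac{E_\mu-E_a}{\mu-a}.$$
Therefore $P_n:=P_{nn}=-\xi_n'(0)=f(a)+b_nf[a,\mu]$. At $e=0$ this equals $P_0$.

Adding and subtracting the costs (4.1), we obtain
$$v_n:=\frac2k(w_{1n}+w_{2n})=\int_0^s\Big[(\mu-a)E_\mu^2+\tfrac12E_\mu'^2+\tfrac12M'^2\Big]dr,\tag{5.4}$$
$$\frac2k(w_{nn}-w_{n'n})=\int_0^s\big[2aE_\mu M+\Delta_nE_\mu^2+E_\mu'M'\big]dr=Z+\Delta_n\Gamma,$$
where, by (5.3) and concavity,
$$Z=f(a)+af[a,\mu],\qquad\Gamma=f'(\mu)+\frac{\mu-2a}{\mu-a}\big(f[a,\mu]-f'(\mu)\big)>0 .$$
With $\Phi_n(v,z)=kvz^2+\ell_n(z-\sigma_n)^2$, formula (4.2) becomes
$$C_1+C_2=\frac12\sum_n\int_0^T\Phi_n(v_n,z_n)\,ds,\tag{5.5}$$
$$C_1-C_2=\frac12\int_0^T\big[k\Delta_1\Gamma(z_1^2+z_2^2)+\Phi_1(Z,z_1)-\Phi_2(Z,z_2)\big]ds.\tag{5.6}$$
We will use repeatedly that $\ell_n(\sigma_n-z_n)=kP_nz_n$.

### 5.2 The small agreement

Let $v_0$ be the value of $v_n$ at $e=0$. The following estimate is proved in Appendix B.

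**Lemma 5.1.** *We have $0\le P_0-v_0\le P_0/5$. There is a continuous function $\epsilon:(0,T]\to(0,\infty)$ such that, for all $e\in[0,\infty)^2$,*
$$v_n-v_0-\tfrac25(P_0-P_n)^+\ge\epsilon(s)\,\frac{\mu-3a}{\mu+a}.$$

Let $z_n^0$ be the value of $z_n$ at $e=0$. By convexity of $\Phi_n(v_0,\cdot)$,
$$\Phi_n(v_n,z_n)-\Phi_n(v_0,z_n^0)\ge k(v_n-v_0)z_n^2-2k(P_0-v_0)\,z_n^0(z_n-z_n^0).$$
Since $z_n-z_n^0=z_nk(P_0-P_n)/(\ell_n+kP_0)$, we have $z_n^0(z_n-z_n^0)\le z_n^2(P_0-P_n)^+/P_0$. By the lemma, the right-hand side above is at least $kz_n^2\,\epsilon(s)(\mu-3a)/(\mu+a)$.

Now $\mu-3a=2(e_1+e_2)/k$, so (5.5) gives $R(e)\ge c|e|$ on each bounded subset of $[0,\infty)^2$. In particular, $R>0$ away from the origin, and acceptable volumes are positive. Formula (4.2) is smooth in a neighbourhood of $e=0$, so we also get $\partial_iR(0)>0$.

A small acceptable volume has $|e|\le K_0^2$, hence $g_1\lambda\ge c\eta_1\lambda^2$. It therefore lies in $(0,\,g_1/(c\eta_1)]$. On this interval $|e|=O(1/\eta_1)$, and
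$$\frac d{d\lambda}\frac{G(\lambda)}\lambda=-g_2-2\eta\cdot\nabla R(e)+\frac{R(e)}{\lambda^2}=-\eta\cdot\nabla R(0)+O(1).$$
This is negative for large $\eta_1$. The function $G(\lambda)/\lambda$ tends to $g_1$ at zero and is negative at the right endpoint. It thus has exactly one zero, $\lambda_0=g_1/(\eta\cdot\nabla R(0)+O(1))$. With Theorem 3.1, this proves part 1.

### 5.3 Equal risk aversions and the risk premium

If $e_1=e_2$, then $M=E_a$, and (5.3)–(5.4) give $v_n\le f(\mu)+f(a)=2P_n$. Since
$$\Phi_n(v_n,z_n)=\ell_n\sigma_n^2-z_n^2(\ell_n+2kP_n-kv_n),$$
we obtain
$$R(e)\le L-\frac12\sum_n\int_0^T\ell_nz_n^2\,ds.\tag{5.7}$$
This proves part 2.

If $\ell_1=\ell_2$ and $\sigma_1=\sigma_2$, then $C_1(0)=C_2(0)$, and
$$\Phi_1(Z,z_1)-\Phi_2(Z,z_2)=k(z_2-z_1)\sum_n(P_n-Z)z_n=2f[a,\mu]\,(z_2-z_1)(e_1z_1+e_2z_2).$$
Both $z_2-z_1$ and $\Delta_1$ have the sign of $\eta_1-\eta_2$. By (5.6), so does $R_1-R_2$. Part 3 follows from (5.2).

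At $e=0$ we have $\Delta_1=0$ and $Z=P_0$, and
$$\Phi_n(P_0,z_n^0)=\ell_n\sigma_n^2-\frac{\ell_n^2\sigma_n^2}{\ell_n+kP_0}.$$
So (5.6) gives (3.1). Part 4 now follows from (5.2) and Proposition 4.3. ∎

## 6 Numerics

The parameters in Section 5 of [1] define a balanced market with $T=1$, $\alpha=2$, $k=20$, $\sigma_i=5$ and $m=x_0=50$. The volatility costs are $\ell_1=4\ell_p$ and $\ell_2=4\ell_c$. With $a=0.1$, formula (5.1) gives
$$g_1=100\,(1-\operatorname{sech}\sqrt a)\approx4.800,\qquad g_2=\frac1{40}\Big(\frac{\tanh\sqrt a}{\sqrt a}+\operatorname{sech}^2\sqrt a\Big)\approx0.04686.$$
The maximal deterministic gain is $g_1^2/(4g_2)\approx122.9$. The two experiments in Figure 1 of [1] fall on opposite sides of our criterion.

**High volatility costs, $\ell_p=\ell_c=5$.** Since $kP_0\le4$, inequality (5.7) at $e=0$ gives $L\ge20\,(25/6)^2>347$. For large risk aversion there is exactly one agreement, with volume of order $1/\max(\eta_1,\eta_2)$.

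**Low volatility costs, $\ell_p=\ell_c=0.7$.** Here $L\le\frac T2\sum_i\ell_i\sigma_i^2=70$, so the critical curve exists. Simpson's rule gives $L\approx44.1$, and hence the illustrative values
$$\lambda_*\approx63,\qquad\chi_*\approx4.6\times10^3,\qquad\sqrt{\beta/\chi_*}\approx0.058 .$$
If both risk aversions tend to infinity in a fixed ratio, the three agreements tend to $0$ and to approximately $10$ and $92$. A numerical solution of $F_1^\lambda=F_2^\lambda$ in this regime therefore selects one of three branches.

## Appendix A. Proof of Proposition 2.1

Uniqueness follows from Rosen's weighted monotonicity argument [10]. See [7] for the related potential structure and [8] for the Riccati approach.

By (2.4), the game splits into a deterministic game in $\bar u$ and a game in $(U,z)$ with $U$ centred. Each player's problem is strictly concave, so the first-order conditions characterise equilibria.

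For the second game, the conditions read
$$\mathbb E\int_0^T\big[k_i(AX)^iY+k_iU^iV+\ell_i(z^i-\sigma_i)y\big]dt=0\tag{A.1}$$
for all admissible $(V,y)$ with $V$ centred, where $dY=V\,dt+y\,dW^i$ and $Y_0=0$.

Take two equilibria and subtract their conditions. Test each player's condition with the difference of that player's controls, divide by $k_ib_i$, and add. This gives
$$\mathbb E\int_0^T\Big[\delta X^\top\operatorname{diag}(1/b_1,1/b_2)A\,\delta X+\sum_i\frac{k_i(\delta U^i)^2+\ell_i(\delta z^i)^2}{k_ib_i}\Big]dt=0,$$
so the equilibria coincide.

For existence, note that $P'=A-P^2$. The proposed controls are admissible and satisfy
$$dU=AX\,dt-P(T-t)\operatorname{diag}(z)\,dW,\qquad U_T=0.$$
By Itô's formula for $U^iY$, the left side of (A.1) equals $\mathbb E\int_0^T[k_iP_{ii}z^i+\ell_i(z^i-\sigma_i)]y\,dt$. This vanishes by (2.3).

For the deterministic game, the first-order conditions are (2.2). Multiply the homogeneous equations by $\bar x^i/a_i$, integrate and add. The result is
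$$\int_0^T\Big[\sum_i\frac{((\bar x^i)')^2}{a_i}+(\bar x^1)^2+(\bar x^2)^2+(\bar x^1-\bar x^2)^2\Big]dt=0.$$
The homogeneous problem has only the zero solution, so (2.2) is uniquely solvable. ∎

## Appendix B. Proof of Lemma 5.1

Replacing $(s,a,b_i)$ by $(s\sqrt a,1,b_i/a)$ divides $v_n$ and $P_n$ by $\sqrt a$. We may thus assume $a=1$, so that $\mu\ge3$.

*The function $\nu^{3/4}f'(\nu)$ is increasing.* With $y=s\sqrt\nu$, it is a positive multiple of $y^{1/2}\tanh y+y^{3/2}\operatorname{sech}^2y$. The derivative of this expression has the sign of
$$\tfrac12\cosh^2y+\tfrac52y\coth y-2y^2\ \ge\ \tfrac12+y\big(\tfrac16y^3-\tfrac32y+\tfrac52\big)>0.$$
Here we used $\cosh^2y\ge1+y^2+y^4/3$, and the fact that the last bracket is at least $\frac52-\sqrt3$. Consequently,
$$f''(\nu)\ge-\frac{3f'(\nu)}{4\nu},\qquad f'(\nu)\ge\nu^{-3/4}f'(1)\quad\text{for }\nu\ge1.\tag{B.1}$$

*First assertion.* By (5.3) and (5.4),
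$$v_n=h(\mu)+\tfrac12\int_0^sM'^2,\qquad h(\mu)=\tfrac12f(\mu)+\big(\tfrac\mu2-1\big)f'(\mu).$$
Since $\int_0^sE_1'^2=f(1)-f'(1)$, we get $P_0-v_0=\frac12(f'(1)-f'(3))\ge0$. Concavity and $f(0)=0$ give $P_0\ge f'(1)+f'(3)$. By (B.1), $f'(3)\ge\frac37f'(1)$. Hence $P_0-v_0\le P_0/5$.

*Second assertion.* Put $D=f'(1)(\mu-3)/(\mu+1)$. For $\nu\ge3$, (B.1) gives
$$h'(\nu)\ge\frac{5\nu+6}{8\nu^{7/4}}f'(1)\ge\frac{9f'(1)}{8\nu}\ge\frac{6f'(1)}{(\nu+1)^2},$$
where $5\nu+6\ge9\nu^{3/4}$ by the arithmetic–geometric mean inequality. Integrating, $h(\mu)-h(3)\ge\frac32D$.

By (5.3),
$$\tau:=\int_0^sE_1'N'=\frac{f'(1)-f[1,\mu]}{\mu-1}\ge0 .$$
Since $f'(\nu)\ge f'(1)/\nu$ for $\nu\ge1$, Jensen's inequality gives $f[1,\mu]\ge2f'(1)/(\mu+1)$. Thus $(\mu-3)\tau\le D$, and
$$\tfrac12\int_0^sM'^2-\tfrac12\int_0^sE_1'^2\ge\Delta_n\tau\ge-D.$$
It follows that $v_n-v_0\ge D/2$.

Finally, $\nu\mapsto f[1,\nu]$ is convex by (2.1), and its slope over $[1,\mu]$ is $-\tau$. As $b_n\ge1$,
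$$P_0-P_n\le f[1,3]-f[1,\mu]\le(\mu-3)\tau\le D.$$
Therefore $v_n-v_0-\frac25(P_0-P_n)^+\ge D/10$. ∎
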